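# Linear convergence of variably weighted Sobolev gradients for elliptic reaction–diffusion problems with nonsmooth monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Dirichlet problems for scalar reaction–diffusion equations whose reaction term is continuous, nondecreasing and of at most critical growth. For Hölder continuous reactions, Karátson proved that the Sobolev gradient method converges with a power order. We construct a two-sided iteration in which the Sobolev inner product has a zeroth order weight that changes from step to step. It converges globally and linearly in $H_0^1(\Omega)$ without any Hölder or convexity assumption on the reaction term. The convergence factor is an absolute constant, and a step consists of at most 240 linear elliptic problems, solved exactly. The result holds mesh-independently for lumped linear finite elements on nonobtuse meshes. We also show that descent methods with the fixed standard inner product admit no linear estimate that is uniform over a Hölder class.

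**Keywords.** Sobolev gradients, variable preconditioning, non-Lipschitz nonlinearity, linear convergence

## 1 Introduction

Steady states of reaction–diffusion processes lead to semilinear problems of the form

$$\left\{\begin{aligned}-\mathrm{div}(k\nabla u)+q(x,u)&=g,\\ u_{|\partial\Omega}&=0,\end{aligned}\right.\tag{1.1}$$

where $q$ is nondecreasing in $u$. Reactions of fractional order, such as $q(u)=|u|^{\gamma-1}u$ with $0<\gamma<1$, are not Lipschitz continuous, so the usual theory of gradient and Newton iterations does not cover them. We ask how many linear elliptic problems are needed to solve (1.1) to accuracy $\epsilon$.

Karátson [8] treated this situation with the Sobolev gradient method [13]. If $q$ is Hölder continuous with exponent $\gamma$, his main result [8, Theorem 5.1] states that the $H_0^1$-errors satisfy
$$\min_{j\le n}e_j=O\big(n^{-\gamma/(\gamma+1)}\big).$$
He also obtained local linear convergence [8, Theorem 5.2]. That result concerns plane problems with $k\equiv1$, $g>0$ and $q$ singular only at $u=0$, and it assumes positivity and uniform integrability properties of the iterates.

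Other known estimates for Hölder continuous gradients are also algebraic. These include Nesterov's universal methods [12] and the bounds of Chen, Kelley and Wang [3, 4], who apply them to non-Lipschitz elliptic equations. The sharp bounds of Xin and Deng [17] for $\ell_p$ regression are algebraic too. The L-scheme was adapted to Hölder nonlinearities in [1].

Variable weights have been used in several ways. Variable preconditioning [9] and monotone iterations of upper and lower solutions [14, 15] rely on Lipschitz type bounds. The relaxed Kačanov iteration for the $p$-Poisson problem has an algebraic rate estimate [5]. For discrete problems with a symmetric M-matrix of order $N$, Vladu [16] solves the obstacle problem with about $N^{1/3}$ linear systems. Liu, Sidford and Tu [10] need polylogarithmically many systems for matrix scaling, that is, for the particular nonlinearity $-1/u$. Graph sparsification gives a near-linear time algorithm for a related diffusion problem [2]. We know of no published linear rate, counted in linear elliptic problems, for general nondecreasing $q$.

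In this paper we prove such a rate (Theorem 5.1). Under only the conditions used in [8] for well-posedness, our iteration satisfies
$$\|u_n-u^*\|_{H_0^1}\le C\cdot 0.973^{\,n},$$
where $u^*$ is the exact solution and each step consists of at most 240 linear problems. Thus $O(\log(1/\epsilon))$ linear problems suffice. The constant $C$ does not involve the modulus of continuity of $q$.

Our iteration differs from that of [8] in that its linear problems contain a variable zeroth order coefficient. Some change of this kind is needed: by Theorem 5.2, descent methods with the standard inner product have at best a power order in the worst case over a Hölder class.

The construction uses classical tools, namely two-sided comparison and an inner monotone iteration as in [14, 15], and secant weights of Kačanov type as in [5]. The new element is the way progress is measured. We maintain a pointwise enclosure of $u^*$ and integrate a residual over its middle third. At a given point the enclosure need not shrink, but where it does not, the step removes the residual up to an error that can be controlled. We prove this on an abstract level in Section 3 and apply it to (1.1) in Sections 4 and 5.

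## 2 The problem and its operator form

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded domain. We work under the well-posedness conditions of [8].

**Assumptions 2.1.**

(i) $k\in L^\infty(\Omega)$ and $k\ge m>0$.

(ii) $q:\overline\Omega\times\mathbf R\to\mathbf R$ is continuous, and nondecreasing in its second variable.

(iii) $|q(x,\xi)|\le c_1+c_2|\xi|^{p-1}$ for some $1\le p<\infty$, where $p\le 2d/(d-2)$ if $d>2$.

(iv) $g\in L^2(\Omega)$.

Enlarging $c_1$ if necessary, we may assume $p\ge2$. Let $p'=p/(p-1)$ and $\|v\|_{H_0^1}=\|\nabla v\|_{L^2}$. The Sobolev inequality
$$\|v\|_{L^p}\le C_p\|v\|_{H_0^1}\tag{2.1}$$
shows that $L^{p'}(\Omega)\subset H^{-1}(\Omega)$. By [8, Proposition 2.1], problem (1.1) has a unique weak solution $u^*\in H_0^1(\Omega)$. We put
$$Av:=-\mathrm{div}(k\nabla v),\qquad X:=\{v\in H_0^1(\Omega):Av\in L^{p'}(\Omega)\},\qquad f(x,\xi):=q(x,\xi)-g(x).\tag{2.2}$$
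The growth condition gives $f(\cdot,v)\in L^{p'}(\Omega)$ for all $v\in H_0^1(\Omega)$. Hence $u^*\in X$, and (1.1) becomes
$$R(u):=Au+f(\cdot,u)=0.\tag{2.3}$$

**Example.** The assumptions admit $q(\xi)=|\xi|^{\gamma-1}\xi$ with any source $g\in L^2(\Omega)$, so $u^*$ may change sign or vanish on an open set. They also admit Cantor's function. A further example is $q(\xi)=\mathrm{sgn}(\xi)/\log(e+1/|\xi|)$, which is not Hölder continuous with any exponent.

## 3 A two-sided iteration for operators with a comparison principle

In this section $\Omega$ is an arbitrary measure space, and pointwise relations hold almost everywhere. Let $X$ be a linear subspace of $L^p(\Omega)$, where $2\le p<\infty$, and let $A:X\to L^{p'}(\Omega)$ be linear. We write $v_\pm=\max\{\pm v,0\}$.

**Assumptions 3.1.**

(i) $\int_\Omega v_+Av>0$ for all $v\in X$ with $v_+\ne0$.

(ii) The equation $Av+h(\cdot,v)=0$ has a solution in $X$ whenever $h$ is a Carathéodory function, nondecreasing in its second variable, with $\sup_\xi|h(\cdot,\xi)|\in L^{p'}$.

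(iii) $f$ is a Carathéodory function, nondecreasing in its second variable, and $f(\cdot,v)\in L^{p'}$ for all $v\in X$. Equation (2.3) has a solution $u^*\in X$.

Applying (i) to $v$ and $-v$, we see that $\|v\|_A^2:=\int_\Omega vAv\ge0$. Condition (i) also gives the comparison principle
$$v\in X,\quad Av\le0\ \text{ on }\{v>0\}\qquad\Longrightarrow\qquad v\le0.\tag{3.1}$$

**Definition 3.1** A pair $(u,w)\in X\times X$ is an *enclosure* if $w>0$ and $|u-u^*|\le9w$.

The factor 9 only serves to make the constants below simple.

### 3.1 Construction of the iteration

**Lemma 3.1** *Let $w\in X$ with $w>0$. Let $\kappa,r\in L^{p'}$ satisfy $\kappa\ge0$ and $0\le r\le5(Aw+\kappa)$. Then the linear equation*
$$At+\frac\kappa w\,t=r$$
*has a unique solution $t\in X$, and $0\le t\le5w$.*

PROOF. By Assumption 3.1 (ii), there is $t\in X$ with
$$At+\kappa\min\{t_+/w,\,5\}=r.$$
On $\{t<0\}$ we have $At=r\ge0$. On $\{t>5w\}$ we have $A(t-5w)=r-5\kappa-5Aw\le0$. Thus (3.1) gives $0\le t\le5w$, so the truncation is inactive. The difference $v$ of two solutions satisfies $Av=-\kappa v/w$, and (3.1) applied to $\pm v$ gives $v=0$. ∎

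**The inner iteration.** Given $\sigma\in L^{p'}$ and $w\in X$ with $w>0$, let
$$\mu:=(\sigma+5Aw)_-,\qquad V:=\frac{\sigma_+/4+\mu}{w},\qquad h_0:=4w.\tag{3.2}$$
For $j=1,2,\dots$ define $t_j\in X$ and $h_j$ by
$$At_j+Vt_j=\sigma_-+\mu\,\frac{h_{j-1}}w,\qquad h_j:=\min\{h_{j-1},t_j\}.\tag{3.3}$$
Stop at the first $j$ for which
$$\int_\Omega\mu\,(h_{j-1}-h_j)\le\frac1{30}\int_\Omega\mu w,\tag{3.4}$$
and denote the last iterate $t_j$ by $S(\sigma,w)$.

**Lemma 3.2** *The inner iteration is well defined and stops after at most 120 steps. Its result $t=S(\sigma,w)$ satisfies $0\le t\le5w$ and has the following properties.*

(a) *There is a function $\varepsilon\ge0$ with $\int_\Omega w\varepsilon\le\frac1{30}\int_\Omega w\mu$ such that*
$$At\le\sigma_--\frac{\sigma_+t}{4w}+\varepsilon.$$

(b) *With the same $\varepsilon$, we have $\int_\Omega\sigma_+t^2/w\le20\int_\Omega w(\sigma_-+\varepsilon)$.*

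(c) *If $e\in X$ satisfies $e\le4w$, and $Ae\le-\sigma$ on $\{e>0\}$, then $e\le t$.*

PROOF. Suppose that $0\le h_{j-1}\le4w$. Let $r$ be the right-hand side of the equation in (3.3), and let $\kappa=\sigma_+/4+\mu$. Then $0\le r\le\sigma_-+4\mu$, hence
$$5(Aw+\kappa)-r\ge5Aw+\sigma+\mu\ge0.$$
Lemma 3.1 provides $t_j$ with $0\le t_j\le5w$, and therefore $0\le h_j\le4w$. By induction all iterates exist.

If (3.4) failed for $j=1,\dots,120$, summation would give $\int_\Omega\mu(h_0-h_{120})>4\int_\Omega\mu w$. This is impossible, since $h_0=4w$ and $h_{120}\ge0$.

Let us rewrite (3.3) as
$$At_j=\sigma_--\frac{\sigma_+t_j}{4w}+\mu\,\frac{h_{j-1}-t_j}{w}.\tag{3.5}$$
Since $h_j\le t_j$, assertion (a) holds with $\varepsilon=\mu(h_{j-1}-h_j)/w$, where $j$ is the stopping index. To get (b), multiply the inequality in (a) by $t$, integrate, and use $\int_\Omega tAt\ge0$ and $t\le5w$.

For (c), assume $e\le h_{j-1}$, which is true for $j=1$. On the set $\{e>t_j\}$ we have
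$$0\le t_j<e\le h_{j-1}\le4w.$$
There (3.5) gives $At_j\ge\sigma_--\sigma_+=-\sigma\ge Ae$. By (3.1), $e\le t_j$, and so $e\le h_j$. Induction completes the proof. ∎

**The outer iteration.** Given an enclosure $(u,w)$, we compute
$$\sigma:=R(u+5w),\qquad\tilde\sigma:=-R(u-5w),\qquad t:=S(\sigma,w),\qquad\tilde t:=S(\tilde\sigma,w),\tag{3.6}$$
and we define the next pair by
$$\hat u:=u+\frac{t-\tilde t}2,\qquad\hat w:=\frac{10w+t+\tilde t}{18}.\tag{3.7}$$
The functions $\mu,\varepsilon$ that belong to $\tilde\sigma$ will be denoted by $\tilde\mu,\tilde\varepsilon$.

**Proposition 3.1** *The pair $(\hat u,\hat w)$ is an enclosure.*

PROOF. Clearly $\hat w>0$, and
$$\hat u+9\hat w=u+5w+t,\qquad\hat u-9\hat w=u-5w-\tilde t.\tag{3.8}$$
Let $e=u^*-u-5w$, so that $e\le4w$. On $\{e>0\}$ the monotonicity of $f$ gives
$$Ae=-f(\cdot,u^*)-A(u+5w)\le-\sigma.$$
Hence $e\le t$ by Lemma 3.2 (c). Similarly, $\tilde e=u-5w-u^*$ satisfies $\tilde e\le4w$, and $A\tilde e\le-\tilde\sigma$ on $\{\tilde e>0\}$. Thus $\tilde e\le\tilde t$. ∎

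### 3.2 A contracting error functional

For an enclosure $(u,w)$ and $s\in[-5,5]$, let
$$\omega:=Aw,\qquad\rho(s):=Au+f(\cdot,u+sw).$$
At almost every point of $\Omega$ the function $s\mapsto\rho(s)$ is nondecreasing, and
$$\sigma=5\omega+\rho(5),\qquad\tilde\sigma=5\omega-\rho(-5).\tag{3.9}$$
For $\lambda\in\mathbf R$ we define
$$\Psi_\lambda:=\int_\Omega w\int_{-3}^3\Big[\big(\lambda\omega+\rho(s)\big)_++\big(\lambda\omega-\rho(s)\big)_+\Big]\,ds,\qquad\Phi(u,w):=\Psi_9.\tag{3.10}$$
These integrals are finite, since $w\in L^p$ and $\omega,\rho(\pm3)\in L^{p'}$.

**Lemma 3.3** *Write $\Phi=\Phi(u,w)$. Then $\Psi_5\le\Phi$, and*
$$\|u-u^*\|_A^2\le3\Phi,\qquad\|w\|_A^2\le\frac{\Phi}{108},\tag{3.11}$$
$$\int_\Omega w(\sigma_-+\tilde\sigma_-)\le\frac\Phi6,\qquad\int_\Omega w(\mu+\tilde\mu)\le\frac{5\Phi}{27}.\tag{3.12}$$

PROOF. The identity $(a+b)_++(a-b)_+=a+\max\{|a|,|b|\}$ yields
$$\Psi_\lambda=6\lambda\|w\|_A^2+\int_\Omega w\int_{-3}^3\max\{|\lambda\omega|,|\rho(s)|\}\,ds.\tag{3.13}$$
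Consequently $\Psi_\lambda\le\Phi$ for $|\lambda|\le9$, and $\Psi_{-10}\le\frac{10}9\Phi$. It also follows that
$$\Phi\ge54\|w\|_A^2+54\int_\Omega w|\omega|\ge108\|w\|_A^2.$$

As $\rho$ is monotone, $|\rho(s)|\ge|\rho(0)|$ on at least one of the intervals $[-3,0]$ and $[0,3]$. Using also the monotonicity of $f$, we obtain
$$\|u-u^*\|_A^2=\int_\Omega(u-u^*)\big(Au+f(\cdot,u^*)\big)\le\int_\Omega(u-u^*)\rho(0)\le9\int_\Omega w|\rho(0)|\le3\Psi_0.$$
This proves (3.11).

For $|s|\le3$, relations (3.2) and (3.9) give
$$\begin{aligned}\sigma_-&\le(-5\omega-\rho(s))_+,&\tilde\sigma_-&\le(-5\omega+\rho(s))_+,\\ \mu&\le(-10\omega-\rho(s))_+,&\tilde\mu&\le(-10\omega+\rho(s))_+.\end{aligned}$$
Hence the two integrals in (3.12) are at most $\Psi_{-5}/6$ and $\Psi_{-10}/6$, respectively. ∎

The next inequality expresses the balance between shrinking the enclosure and removing the residual.

**Lemma 3.4** *Let $\tau,\tilde\tau\in[0,5]$ and*
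$$\alpha:=\frac{\tau-2\tilde\tau-5}3,\qquad\beta:=\frac{2\tau-\tilde\tau+5}3.\tag{3.14}$$
*Then $-5\le\alpha\le0\le\beta\le5$ and $\frac{10}3\le\beta-\alpha\le\frac{20}3$. Every nondecreasing function $G:[-5,5]\to[0,\infty)$ satisfies*
$$\Big(1-\frac\tau4\Big)_+\int_\alpha^\beta G\ \le\ \frac56\int_{-3}^3G+\frac{\tau^2}{48}\,G(5).\tag{3.15}$$

PROOF. The bounds on $\alpha$ and $\beta$ are immediate. For (3.15) we may assume $\tau<4$. Let $\alpha_1=\max\{\alpha,-3\}$ and $\beta_1=\min\{\beta,3\}$.

First, $\beta-\beta_1\le\frac23(\tau-2)_+$. Therefore
$$\Big(1-\frac\tau4\Big)\int_{\beta_1}^\beta G\le\frac{(4-\tau)(\tau-2)_+}6\,G(5)\le\frac{\tau^2}{48}\,G(5),$$
because $\tau^2-8(4-\tau)(\tau-2)=(3\tau-8)^2\ge0$.

Second, the mean of $G$ over $[\alpha,\beta_1]$ is at most its mean over $[\alpha_1,3]$, since neither endpoint moves to the left. Thus
$$\int_\alpha^{\beta_1}G\le\frac{\beta-\alpha}{3-\alpha_1}\int_{-3}^3G.$$
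If $\alpha\le-3$, the quotient equals $(10+\tau+\tilde\tau)/18\le(15+\tau)/18$. Otherwise it equals
$$\frac{10+\tau+\tilde\tau}{14-\tau+2\tilde\tau}\le\frac{10+\tau}{14-\tau}.$$
It remains to observe that, for $0\le\tau<4$,
$$\Big(1-\frac\tau4\Big)\frac{15+\tau}{18}\le\frac56,\qquad\Big(1-\frac\tau4\Big)\frac{10+\tau}{14-\tau}\le\frac57.\qquad ∎$$

**Theorem 3.1** *Let Assumptions 3.1 hold, and let $(u,w)$ be an enclosure. Then step (3.6)–(3.7) requires at most 240 linear equations and produces an enclosure with*
$$\Phi(\hat u,\hat w)\le\frac{230}{243}\,\Phi(u,w).\tag{3.16}$$

PROOF. In view of Lemma 3.2 and Proposition 3.1, only (3.16) remains to be shown. Let $\tau=t/w$ and $\tilde\tau=\tilde t/w$, and define $\alpha,\beta$ pointwise by (3.14). Then (3.7) gives
$$\hat u-3\hat w=u+\alpha w,\qquad\hat u+3\hat w=u+\beta w.$$
We change the variable in the inner integral of $\Phi(\hat u,\hat w)$ and use (3.8). This gives
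$$\Phi(\hat u,\hat w)=\int_\Omega w\int_\alpha^\beta\Big[\big(At+5\omega+\rho(s)\big)_++\big(A\tilde t+5\omega-\rho(s)\big)_+\Big]\,ds.\tag{3.17}$$

Fix a point of $\Omega$ and let $G(s)=(5\omega+\rho(s))_+$. This function is nondecreasing, and $G(5)=\sigma_+$. We claim that
$$\big(At+5\omega+\rho(s)\big)_+\le\Big(1-\frac\tau4\Big)_+G(s)+\varepsilon\qquad(|s|\le5).\tag{3.18}$$
If $\sigma\le0$, then Lemma 3.2 (a) gives $At\le-\sigma+\varepsilon$. Since $5\omega+\rho(s)\le\sigma$, the left side of (3.18) is at most $\varepsilon$. If $\sigma>0$, the same lemma gives
$$At\le-\frac\tau4\,\sigma+\varepsilon\le-\frac\tau4\,G(s)+\varepsilon,$$
and (3.18) follows again.

We integrate (3.18) and apply Lemma 3.4:
$$\int_\alpha^\beta\big(At+5\omega+\rho(s)\big)_+ds\le\frac56\int_{-3}^3\big(5\omega+\rho(s)\big)_+ds+\frac{\tau^2\sigma_+}{48}+\frac{20}3\,\varepsilon.$$

The second term of (3.17) has the same form after the substitution $s\mapsto-s$. Indeed, $-\rho(-s)$ is nondecreasing, and $[-\beta,-\alpha]$ is the interval given by (3.14) with $\tau$ and $\tilde\tau$ interchanged. Hence
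$$\int_\alpha^\beta\big(A\tilde t+5\omega-\rho(s)\big)_+ds\le\frac56\int_{-3}^3\big(5\omega-\rho(s)\big)_+ds+\frac{\tilde\tau^2\tilde\sigma_+}{48}+\frac{20}3\,\tilde\varepsilon.$$

Add these two inequalities, multiply by $w$ and integrate over $\Omega$. By Lemma 3.2 (b),
$$\Phi(\hat u,\hat w)\le\frac56\Psi_5+\frac5{12}\int_\Omega w(\sigma_-+\tilde\sigma_-)+\frac{85}{12}\int_\Omega w(\varepsilon+\tilde\varepsilon).$$
By Lemma 3.2 (a) and (3.12), the last integral is at most $\frac1{30}\cdot\frac5{27}\Phi(u,w)=\frac1{162}\Phi(u,w)$. Using Lemma 3.3 for the other two terms, we conclude that
$$\Phi(\hat u,\hat w)\le\Big(\frac56+\frac5{72}+\frac{85}{1944}\Big)\Phi(u,w)=\frac{230}{243}\,\Phi(u,w).\qquad ∎$$

**The initial enclosure.** Given any $u_0\in X$, we determine $w_0\in X$ from the linear equation
$$9Aw_0=r_0:=1+|R(u_0)|.\tag{3.19}$$
In both applications below the measure of $\Omega$ is finite, so $w_0$ exists by Assumption 3.1 (ii), and $w_0\ge0$ by (3.1). On the set $\{u^*>u_0+9w_0\}$ we have
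$$A(u^*-u_0-9w_0)\le-R(u_0)-r_0\le0,$$
hence $u^*\le u_0+9w_0$. In the same way, $u^*\ge u_0-9w_0$. Thus $(u_0,w_0)$ is an enclosure as soon as $w_0>0$, which we check below.

## 4 Weighted Sobolev gradients for the continuous and the discrete problem

### 4.1 The iteration in Sobolev space

**Proposition 4.1** *Under Assumptions 2.1, the objects defined in (2.2) satisfy Assumptions 3.1, and $\|v\|_A^2\ge m\|v\|_{H_0^1}^2$. The solution of (3.19) is positive almost everywhere.*

PROOF. For $v\in X$ we have $v_+\in H_0^1(\Omega)$, and
$$\int_\Omega v_+Av=\int_\Omega k|\nabla v_+|^2,\qquad\int_\Omega vAv=\int_\Omega k|\nabla v|^2.$$
This proves (i) and the norm estimate. For $h$ as in (ii), consider the functional
$$v\mapsto\int_\Omega\Big(\frac k2|\nabla v|^2+\int_0^vh(x,\xi)\,d\xi\Big)$$
on $H_0^1(\Omega)$. It is convex, continuous, Gateaux differentiable and, by (2.1), coercive. Its minimizer satisfies $Av=-h(\cdot,v)\in L^{p'}$, which proves (ii). Condition (iii) was verified in Section 2.

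Finally, $w_0$ is a nonnegative supersolution for $A$ that is not identically zero. By the weak Harnack inequality [7, Theorem 8.18], it has a positive essential infimum on each compact subset of $\Omega$. ∎

The linear problems (3.3) have the form
$$\left\{\begin{aligned}-\mathrm{div}(k\nabla t_j)+Vt_j&=\sigma_-+\mu h_{j-1}/w,\\ t_{j\,|\partial\Omega}&=0.\end{aligned}\right.$$
The weight $V\ge0$ stays the same throughout an inner iteration. It may be unbounded, but $\int_\Omega Vw^2<\infty$. Hence $t_j$ is the usual variational solution in the Hilbert space $H_V=\{v\in H_0^1(\Omega):\int_\Omega Vv^2<\infty\}$ with the inner product
$$\langle z,v\rangle_V:=\int_\Omega\big(k\nabla z\cdot\nabla v+Vzv\big).$$

To see the connection with Sobolev gradients, let $b=u+9w$ be the current upper bound. The first inner step replaces $b$ by $u+5w+t_1=b-z$, where
$$\langle z,v\rangle_V=\int_\Omega\big(k\nabla b\cdot\nabla v+q(x,u+5w)v-gv\big)\qquad(\forall v\in H_V).$$
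This is a weighted Sobolev gradient step with stepsize 1, in which the reaction term is evaluated at $u+5w$ instead of $b$.

An outer step evaluates $q$ only at the two functions $u\pm5w$. It needs no derivative or Hölder constant of $q$. The functions $Au$ and $Aw$ can be updated from (3.5) and (3.7) without differentiation.

### 4.2 Finite element discretization

Let $\Omega$ be a polytope with a conforming simplicial mesh. Let $x_i$ be the interior nodes and $\varphi_i$ the corresponding piecewise linear basis functions. We assume that
$$a_{ij}:=\int_\Omega k\nabla\varphi_i\cdot\nabla\varphi_j\le0\qquad(i\ne j),\tag{4.1}$$
which holds on every nonobtuse mesh. With $\nu_i=\int_\Omega\varphi_i$ and $g_i=\nu_i^{-1}\int_\Omega g\varphi_i$, the lumped scheme for the nodal values $U_i$ reads
$$\sum_ja_{ij}U_j+\nu_i\,q(x_i,U_i)=\nu_ig_i.\tag{4.12}$$

To apply Section 3, take the set of interior nodes with masses $\nu_i$ as the measure space. Let $X$ consist of all nodal vectors, identified with finite element functions, and put
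$$(Av)_i=\nu_i^{-1}\sum_ja_{ij}v_j,\qquad f(x_i,\xi)=q(x_i,\xi)-g_i.$$
By (4.1),
$$\sum_{i,j}a_{ij}(v_i)_+v_j\ge\sum_{i,j}a_{ij}(v_i)_+(v_j)_+.$$
Since the matrix $(a_{ij})$ is positive definite, Assumption 3.1 (i) follows. The solutions required in (ii) and (iii) are minimizers of coercive convex functions. We again have $\|v\|_A^2=\int_\Omega k|\nabla v|^2$. Finally, $w_0\ge0$, $(Aw_0)_i>0$ and (4.1) imply $(w_0)_i>0$ at every interior node.

## 5 Convergence estimates

### 5.1 Global linear convergence

**Theorem 5.1** *Let Assumptions 2.1 hold, and let $u_0\in X$ be arbitrary. Define $w_0$ by (3.19), and obtain $(u_{n+1},w_{n+1})$ from $(u_n,w_n)$ by (3.6)–(3.7). Then each step consists of at most 240 linear elliptic problems, and for all $n\ge0$,*
$$u_n-9w_n\le u^*\le u_n+9w_n\quad\text{a.e. in }\Omega,$$
$$\|u_n-u^*\|_{H_0^1}\le C\cdot0.973^{\,n},\qquad\|w_n\|_{H_0^1}\le\frac C{18}\cdot0.973^{\,n}.\tag{5.1}$$
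*Here $C=(3\Phi(u_0,w_0)/m)^{1/2}$. This constant is bounded in terms of $m$, $p$, $C_p$, $|\Omega|$, $c_1$, $c_2$, $\|u_0\|_{L^p}$ and $\|R(u_0)\|_{L^{p'}}$ only.*

*Under condition (4.1), the same estimates hold for the lumped scheme of Section 4.2, with $u^*$ replaced by its solution. For $u_0=0$, the constant $C$ is then bounded independently of the mesh.*

PROOF. By Section 4, Assumptions 3.1 hold in both settings and $(u_0,w_0)$ is an enclosure. Theorem 3.1 shows that all pairs $(u_n,w_n)$ are enclosures and that
$$\Phi(u_n,w_n)\le\Big(\frac{230}{243}\Big)^n\Phi(u_0,w_0).$$
Since $230/243<0.973^2$, the estimates (5.1) follow from (3.11).

It remains to bound $C$. Testing (3.19) with $w_0$ and using (2.1), we get
$$\|w_0\|_{L^p}\le\frac{C_p^2}{9m}\|r_0\|_{L^{p'}}.$$
For the initial pair we have $9\omega=r_0$, and for $|s|\le3$,
$$|\rho(s)|\le r_0+q(x,u_0+3w_0)-q(x,u_0-3w_0).$$
Hence (3.13) gives
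$$\Phi(u_0,w_0)\le6\int_\Omega w_0\big(2r_0+q(x,u_0+3w_0)-q(x,u_0-3w_0)\big).$$
Hölder's inequality and the growth condition yield the asserted bound.

The same calculation applies to the lumped scheme. By affine equivalence on each simplex,
$$\sum_i\nu_i|v_i|^p\le c(d,p)\|v\|_{L^p}^p,$$
so (2.1) holds for the discrete norm with a mesh-independent constant. Moreover, $\sum_i\nu_i\le|\Omega|$, and $\sum_i\nu_ig_i^2\le\|g\|_{L^2}^2$ by Jensen's inequality. Thus the discrete norm of $R(0)$ is bounded independently of the mesh. ∎

**Remark 5.1** (i) For $0<\epsilon<C$, accuracy $\epsilon$ is reached after at most $1+240\lceil37\ln(C/\epsilon)\rceil$ linear problems.

(ii) An initial guess $v\in H_0^1(\Omega)$ outside $X$ can be replaced by $A^{-1}(g-q(\cdot,v))\in X$.

(iii) The functional $\Phi(u_n,w_n)$ does not involve $u^*$, so (3.11) is also an a posteriori error bound.

### 5.2 A lower bound for the fixed inner product

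Let $\Omega=(0,\pi)^2$, $k\equiv1$ and $g\equiv0$. Let $q=q(\xi)$ with $q(0)=0$, so that $u^*=0$. The energy and its standard Sobolev gradient are
$$\phi(u)=\int_\Omega\Big(\frac12|\nabla u|^2+\int_0^uq(\xi)\,d\xi\Big),\qquad F(u)=u+(-\Delta)^{-1}q(u).$$
We consider sequences that satisfy
$$u_{j+1}\in u_0+\mathrm{span}\{F(u_0),\dots,F(u_j)\},\qquad\phi(u_j)\le\phi(u_0)\qquad(\forall j).\tag{5.2}$$
This class contains the iteration $u_{j+1}=u_j-\alpha_jF(u_j)$ of [8] for every choice of stepsizes that does not increase the energy.

The proof below adapts the classical polynomial argument for Krylov methods (cf. [11]). It passes from an interval to a grid as in [6].

**Theorem 5.2** *For each $0<\gamma<1$ there is $c>0$ with the following property. For every $n\ge1$ there exist a nondecreasing function $q$ and an initial guess $u_0\in H_0^1(\Omega)$, both depending on $n$, such that*
$$q(0)=0,\qquad|q(\xi)-q(\eta)|\le2|\xi-\eta|^\gamma\quad(\forall\xi,\eta\in\mathbf R),\qquad\|\Delta u_0\|_{L^2}\le1,$$
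*and every sequence with (5.2) satisfies*
$$\min_{0\le j\le n}\|u_j-u^*\|_{H_0^1}\ge c\,n^{-3-6/(1-\gamma)}.$$

PROOF. Let $N=81n^3$, $L=2N^2$ and $\delta=L^{-1/(1-\gamma)}$, and define
$$q(\xi)=L\max\{-\delta,\min\{\xi,\delta\}\}.$$
Then
$$|q(\xi)-q(\eta)|\le L\min\{|\xi-\eta|,2\delta\}\le2^{1-\gamma}|\xi-\eta|^\gamma.$$

The functions $\psi_i=\frac{\sqrt2}{\pi i}\sin(ix_1)\sin(ix_2)$, $1\le i\le N$, are orthonormal in $H_0^1(\Omega)$. Since $\sum_i\psi_i^2\le1$, every $v$ in their span $E$ satisfies $\|v\|_{L^\infty}\le\|v\|_{H_0^1}$. They are eigenfunctions of $B=I+L(-\Delta)^{-1}$ with eigenvalues $\lambda_i=1+N^2/i^2$.

Put $a=\delta/(2N)$ and $u_0=a\sum_i\psi_i$. Then
$$\|\Delta u_0\|_{L^2}^2\le2a^2N^3\le1,\qquad2\phi(u_0)\le a^2\sum_i\lambda_i\le3a^2N^2\le\delta^2.$$
If $v\in E$ and $\phi(v)\le\phi(u_0)$, then $\|v\|_{L^\infty}\le\|v\|_{H_0^1}\le\delta$, and hence $F(v)=Bv\in E$. By induction, (5.2) implies $u_j=P_j(B)u_0$, where $P_j$ is a polynomial of degree at most $j$ with $P_j(0)=1$. Therefore
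$$\|u_j\|_{H_0^1}\ge a\max_i|P_j(\lambda_i)|.$$

Let $J=[0,9n^2]$. We have $\lambda_N=2$ and $\lambda_1>9n^2$. If $\lambda_{i+1}\in J$, then $i+1\ge27n^2$, and so
$$\lambda_i-\lambda_{i+1}=\frac{N^2}{(i+1)^2}\cdot\frac{2i+1}{i^2}\le9n^2\cdot\frac6{i+1}\le2.$$
Thus every point of $J$ is within distance 2 of an eigenvalue lying in $J$.

Markov's inequality states that $\max_J|P'|\le(2n^2/|J|)\max_J|P|$ for polynomials $P$ of degree at most $n$. Here the factor equals $2/9$. For $j\le n$ we conclude that
$$\max_i|P_j(\lambda_i)|\ge\frac59\max_J|P_j|\ge\frac59.$$
Since $a$ is a constant multiple of $n^{-3-6/(1-\gamma)}$, the theorem follows. ∎

For this family of problems, the constant $C$ of Theorem 5.1 is bounded independently of $n$, as one can take $p=c_1=c_2=2$. Hence no method of the form (5.2) satisfies an estimate like (5.1) uniformly over the family. We do not claim that the exponent in Theorem 5.2 is sharp.

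### 5.3 Concluding remarks

With variable weights, the power order of [8, Theorem 5.1] is replaced by linear convergence, and the Hölder condition can be dropped. In contrast to [8, Theorem 5.2], the linear estimate is global, holds in every dimension $d\ge2$, and needs no hypothesis on the sign of $g$ or on the iterates.

There are three limitations. First, the constants 240 and 0.973 are unoptimized worst-case bounds for exactly solved linear problems. The stopping rule (3.4) may end the inner iteration earlier, but we have not tested the method numerically and make no claim about its speed at moderate accuracy. Second, a fast solver for one fixed operator no longer suffices, because $V$ changes in each outer step. Third, our finite element result needs lumping and the sign condition (4.1), whereas the estimates of [8] hold in arbitrary conforming subspaces.

## References

[1] Both, J. W., Kumar, K., Nordbotten, J. M., Pop, I. S., Radu, F. A., Linear iterative schemes for doubly degenerate parabolic equations, arXiv:1801.00846.

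[2] Chen, L., Peng, R., Wang, D., 2-norm flow diffusion in near-linear time, *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[3] Chen, X., Kelley, C. T., Wang, L., A new complexity result for strongly convex optimization with locally α-Hölder continuous gradients, arXiv:2505.03506.

[4] Chen, X., Kelley, C. T., Wang, L., Complexity of projected gradient methods for strongly convex optimization with Hölder continuous gradient terms, arXiv:2602.07961.

[5] Diening, L., Fornasier, M., Tomasi, R., Wank, M., A relaxed Kačanov iteration for the p-Poisson problem, *Numer. Math.* 145 (2020), 1–34.

[6] Ehlich, H., Zeller, K., Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.* 86 (1964), 41–44.

[7] Gilbarg, D., Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd edition, Springer, 1983.

[8] Karátson, J., Sobolev gradient preconditioning for elliptic reaction–diffusion problems with some nonsmooth nonlinearities, *J. Comput. Appl. Math.* 363 (2020), 223–233.

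[9] Karátson, J., Faragó, I., Variable preconditioning via quasi-Newton methods for nonlinear problems in Hilbert space, *SIAM J. Numer. Anal.* 41 (2003), 1242–1262.

[10] Liu, C.-H., Sidford, A., Tu, T.-W., Near-optimal parallel M-matrix scaling, arXiv:2610.22302.

[11] Nemirovsky, A. S., Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.

[12] Nesterov, Yu., Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015), 381–404.

[13] Neuberger, J. W., *Sobolev Gradients and Differential Equations*, 2nd edition, Lecture Notes in Mathematics 1670, Springer, 2010.

[14] Pao, C. V., Accelerated monotone iterative methods for finite difference equations of reaction-diffusion, *Numer. Math.* 79 (1998), 261–281.

[15] Sattinger, D. H., Monotone methods in nonlinear elliptic and parabolic boundary value problems, *Indiana Univ. Math. J.* 21 (1972), 979–1000.

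[16] Vladu, A., Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, *Proc. 57th ACM Symposium on Theory of Computing*, 2025.

[17] Xin, B., Deng, Q., Optimal first-order methods for a class of structured Hölder-smooth problems, arXiv:2610.21595.
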